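\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\gt}{\widetilde G}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Block-wise Identity Covariance Is Least Favorable for Principal
Subspaces of Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the span of the first $m$ eigenvectors of a real Wishart matrix
when the population eigenvalues are only known to satisfy
$\lambda_m\ge\rho\lambda_{m+1}$. We prove that its mean squared sine error is
largest when the eigenvalues are constant within each of the two blocks. It
follows that principal component analysis is exactly minimax, and is the only
minimax procedure, for every $\rho>1$, every dimension $p>m$ and every sample
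size $n\ge m$. For the factor model and for the signal-plus-noise model we
obtain exact minimaxity under a larger family of losses. The proof compares two
exclusion processes driven by diffusing singular values. A reciprocity between
subspaces of different dimensions then carries the comparison from the first
block of eigenvalues to the second.
\end{abstract}

\section{Introduction}

Let the rows of an $n\times p$ matrix $X$ be independent $N_p(0,\Sigma)$
vectors, $\Sigma>0$, and let $S=X'X$. Write
\[
\Sigma=\Gamma\Lambda\Gamma',\qquad S=GLG',\qquad \gt=\Gamma'G,
\]
where $\Gamma,G$ are orthogonal and the diagonal matrices $\Lambda,L$ contain
the eigenvalues $\lambda_1\ge\dots\ge\lambda_p$ and $l_1\ge\dots\ge l_p$.
Principal component analysis (PCA) estimates the span of the first $m$ columns
of $\Gamma$ by the span of the first $m$ columns of $G$. In a factor model with
spherical errors, for example, the former is the column space of the loading
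matrix. The usual measure of error is
\begin{equation}\label{frob}
\sum_{i=1}^m\sin^2\theta_i=\|\gt_{21}\|^2,
\end{equation}
where the $\theta_i$ are the principal angles between the two subspaces and
$\gt_{21}$ is the lower left $(p-m)\times m$ block of $\gt$.

Sheena and Takemura (2006) put $\Lambda=\diag(\alpha\Xi_1,\beta\Xi_2)$, with
$\Xi_1$ of order $m$, and found the limiting distribution of the normalized
block $\gt_{21}$ as $\beta/\alpha\to0$ with $n$ fixed. For estimation they
singled out the block-wise identity case $\Xi_1=I_m$, $\Xi_2=I_{p-m}$, in which
the limit has no unknown parameter, although they doubted that this case is
realistic. Their theorem suggests another reason to study it. For $n\ge m+2$
the limiting law of $(\alpha/\beta)\|\gt_{21}\|^2$ has mean
\[
\frac{\tr\Xi_1^{-1}\,\tr\Xi_2}{n-m-1}.
\]
Given the two eigenvalues adjacent to the dividing point, this mean is largest
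when both blocks are scalar. Is the block-wise identity case also the worst case
when the dispersion is finite?

The corresponding questions for eigenvalues can often be answered sample by
sample. If $X=Z\Lambda^{1/2}$ with $Z$ fixed, each $l_i$ increases with each
$\lambda_j$. This underlies the theorem of Anderson and Das Gupta (1964), from
which Sheena and Takemura (2007) obtained a least favorable configuration for a
test on $\lambda_m$. Eigenvectors behave differently. Take $m=1$, $\Gamma=I_3$
and
\[
S=\begin{pmatrix}4&0&2\sqrt t\\0&5&0\\2\sqrt t&0&2t\end{pmatrix},
\]
so that $t$ is a multiplier of $\lambda_3$. The error (\ref{frob}) is less than
$0.3$ at $t=1$ and equals $1$ for small $t$. Thus removing noise can spoil a
particular sample.

We show that in expectation the answer is nevertheless affirmative for all
$n,p,m$, and we deduce that PCA is exactly minimax under the condition
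$\lambda_m\ge\rho\lambda_{m+1}$. Minimax rates for principal subspaces were
determined by Cai, Ma and Wu (2013) and Vu and Lei (2013), and for singular
subspaces by Cai and Zhang (2018). Wahl (2020) derived lower bounds for a general
spectrum from orthogonal invariance. These non-asymptotic results determine the
risk up to constant factors. The lower bounds of the first two papers use spectra
with two distinct values, and our result shows that, without sparsity, this
choice loses nothing. Exact densities of leading sample eigenvectors are studied
by Shimizu and Wang (2026). We know of no earlier exact minimax theorem under a
gap condition for subspaces of general dimension.

Several of our tools have known sources. The diffusion of the spectral
decomposition of $X'X$ is due to Bru (1989). Conditioning eigenvectors on the
eigenvalue paths is the method of Bourgade and Yau (2017), and Benigni (2021)
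found that determinants then evolve by an exclusion process. Lemma~\ref{lem:gap}
is a rectangular analogue of the gap comparison for Dyson Brownian motion in
Mangoubi and Vishnoi (2023), and Lemma~\ref{lem:excl} is in the spirit of the
censoring inequality of Peres and Winkler (2013). For the related problem of
monotonicity of noncentral eigenvalues, see the preprint arXiv:2612.44485.

Subsection~\ref{sub:minor} introduces a probability distribution formed from
minors of $G$. Subsection~\ref{sub:mean} compares these distributions for normal
matrices with different means, and Subsection~\ref{sub:main} contains the main
results on the covariance model. Section~\ref{sec:est} gives the minimax theorems
and evaluates the minimax risk in three limits. Three lemmas are proved in the
Appendix.

We use the following notation. We write $[k]=\{1,\dots,k\}$,
$\lambda=(\lambda_1,\dots,\lambda_p)$ and $l=(l_1,\dots,l_p)$. The norm
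$\|\cdot\|$ is the Frobenius norm, and $Z$ is an $n\times p$ matrix of
independent standard normal variables. The standard basis vectors are $e_i$, and
the columns of $G$ are $g_i$. The orthogonal projections on the spans of
$e_1,\dots,e_k$ and of $g_1,\dots,g_q$ are $P_k$ and $\widehat P_q$. The case
$n<p$ is allowed throughout, and $\widehat P_q$ is used only for
$q\le\min(n,p)$.

\section{Comparison of Sample Eigenvectors}

\subsection{Squared Minors}\label{sub:minor}

For an $m$-element subset $I$ of $[p]$, let $g_I$ be the exterior product of the
$g_i$, $i\in I$, and define $e_I$ likewise. Put
\[
\pi_m(I)=\ip{g_I}{e_{[m]}}^2 .
\]
This is the square of the minor of $G$ with rows $[m]$ and columns $I$. Since the
$g_I$ form an orthonormal basis of $\bigwedge^m\mathbb R^p$, $\pi_m$ is a
probability distribution. Contracting $e_{[m]}$ with $g_i$ and taking the squared
length gives
\begin{equation}\label{marg}
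\sum_{I\ni i}\pi_m(I)=g_i'P_mg_i .
\end{equation}

If $n<p$, the vectors $g_{n+1},\dots,g_p$ are an arbitrary orthonormal basis of
the null space of $X$. In that case we always replace $\pi_m$ by its average over
the permutations of $n+1,\dots,p$. The average does not depend on the basis.
Indeed, the total mass of the sets with a given intersection with $[n]$ is the
squared length of the projection of $e_{[m]}$ on a subspace determined by
$g_1,\dots,g_n$. Formula (\ref{marg}) remains true for $i\le n$.

Let $\tau_{ij}$ be the transposition of $i$ and $j$. It acts on functions of $I$
by $(\tau_{ij}u)(I)=u(\tau_{ij}I)$. We call $u$ \emph{monotone} if
\[
u(I)\ge u(\tau_{ij}I)\qquad\text{whenever } i<j,\ i\in I,\ j\notin I .
\]
It suffices to check this for $j=i+1$, because $\tau_{ij}I$ is reached from $I$ by
moving elements one step at a time to the right into vacant places. We write
$\ip uv=\sum_Iu(I)v(I)$. For example, $u(I)=|I\cap[q]|$ is monotone, and for this
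function (\ref{marg}) gives
\begin{equation}\label{overlap}
\ip u{\pi_m}=\tr P_m\widehat P_q .
\end{equation}

\subsection{Normal Matrices with a Fixed Mean}\label{sub:mean}

The \emph{gaps} of a vector $s_1\ge\dots\ge s_r\ge0$ are the $r$ numbers
$s_i-s_{i+1}$, where $s_{r+1}=0$. We write $s\preceq\tilde s$ if each gap of $s$
is at most the corresponding gap of $\tilde s$. For $\sigma\in\mathbb R^r$, let
$M(\sigma)$ be the $n\times p$ matrix whose $(i,i)$ entry is $\sigma_i$ for
$i\le r$ and whose other entries vanish.

\begin{theorem}\label{thm:mean}
Let $1\le m\le k\le p$, $r=\min(n,k)$ and
$\nu_1=\dots=\nu_k\ge\nu_{k+1}\ge\dots\ge\nu_p>0$. For
$\sigma_1\ge\dots\ge\sigma_r\ge0$ let
\begin{equation}\label{meanmodel}
X=M(\sigma)+Z\diag(\nu_1,\dots,\nu_p)^{1/2}.
\end{equation}
\begin{enumerate}
\item The function $E[\pi_m\mid l]$ is almost surely monotone.
\item If $u$ is monotone and $\sigma\preceq\tilde\sigma$, then
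$E_\sigma\ip u{\pi_m}\le E_{\tilde\sigma}\ip u{\pi_m}$.
\end{enumerate}
\end{theorem}

We will generate the noise in (\ref{meanmodel}) by Brownian motions, admitting
the last $p-k$ columns one after another. The first two lemmas concern a period
in which $h$ columns are present, $m\le h\le p$. For such a period let
$r=\min(n,h)$ and $d=|n-h|$. Given singular values $s_1>\dots>s_r$, put $s_j=0$
for $j>r$ and define
\begin{equation}\label{drift}
b_i(s)=\frac d{2s_i}+\frac12\sum_{j\le r,\ j\ne i}
\Bigl(\frac1{s_i-s_j}+\frac1{s_i+s_j}\Bigr),\qquad i\le r,
\end{equation}
where the first term is omitted if $d=0$. For $1\le i<j\le p$ define the rates
\begin{equation}\label{rates}
c_{ij}(s)=\begin{cases}
\dfrac{s_i^2+s_j^2}{(s_i^2-s_j^2)^2}
=\dfrac1{2(s_i-s_j)^2}+\dfrac1{2(s_i+s_j)^2},& i\le r,\ j\le h,\\[3mm]
s_r^{-2},& r<i<j\le h,\\
0,& j>h.
\end{cases}
\end{equation}
With any system of nonnegative rates we associate the symmetric operator
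\[
C=\sum_{i<j}c_{ij}(\tau_{ij}-1).
\]
It generates an exclusion process of $m$ particles on $[p]$.

\begin{lem}\label{lem:ito}
Let $Y(t)$ be an $n\times h$ matrix of independent standard Brownian motions.
Suppose that at $t=0$ its singular values satisfy
\begin{equation}\label{simple}
s_1>\dots>s_r\ge0,\qquad\text{and } s_r>0\text{ if }h>n.
\end{equation}
Let $\pi(t)$ be the distribution $\pi_m$ formed from $Y(t)$, extended by zero to
sets not contained in $[h]$. Then almost surely (\ref{simple}) holds at all
times, and there is an $n\times h$ matrix Brownian motion $B$ in the same
filtration, with diagonal $w=(w_1,\dots,w_r)$, such that
\begin{align}
ds_i&=dw_i+b_i(s)\,dt+1_{\{i=r\}}\,dK,\label{sde}\\
d\pi&=C(s)\pi\,dt+dN.\label{flow}
\end{align}
Here $N$ is a stochastic integral with respect to the off-diagonal entries of
$B$. If $d\ge1$, then $K=0$ and $s_r(t)>0$ for $t>0$. If $d=0$, then $K$ is
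continuous and nondecreasing, and increases only when $s_r=0$.
\end{lem}

\begin{lem}\label{lem:gap}
Let $s$ and $\tilde s$ be continuous solutions of (\ref{sde}) with the properties
stated in Lemma~\ref{lem:ito}, driven by the same continuous path $w$. If
$s(0)\preceq\tilde s(0)$, then $s(t)\preceq\tilde s(t)$ for all $t$.
\end{lem}

We call rates \emph{graded} if $c_{ij}\ge c_{i_0j_0}\ge0$ whenever
$i_0\le i<j\le j_0$. The rates (\ref{rates}) are graded, because $(x+y)/(x-y)^2$
decreases in $x$ and increases in $y$ on $x>y\ge0$. They are also nonincreasing in
every gap of $s$, because $s_i\pm s_j$ is a nonnegative combination of gaps for
$i<j$. For rates depending continuously on $t\in[0,T]$, let $\Phi(t,t_0)$ be the
solution of $\partial_t\Phi=C(t)\Phi$, $\Phi(t_0,t_0)=1$. It is a doubly
stochastic matrix.

\begin{lem}\label{lem:excl}
If the rates are graded, then $\Phi(t,t_0)$ and its transpose map monotone
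functions to monotone functions. If $\tilde c_{ij}(t)\le c_{ij}(t)$ are two
systems of graded rates and $u,v$ are monotone, then
\[
\ip u{\Phi(T,0)v}\le\ip u{\tilde\Phi(T,0)v}.
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Assertion 1 says that $E[\{\pi_m(I)-\pi_m(\tau_{ij}I)\}\chi(l)]\ge0$ for all
bounded measurable $\chi\ge0$ and all $i<j$ with $i\in I$, $j\notin I$. The law of
$X$ is continuous in $(\sigma,\nu)$ in total variation. Hence for both assertions
we may assume that all gaps of $\sigma$ are positive and that
$\nu_k>\dots>\nu_p>\nu_{p+1}=0$.

We construct $X$ in periods $h=k,\dots,p$, starting from the first $k$ columns of
$M(\sigma)$. In period $h$ all entries of the current $n\times h$ matrix perform
independent Brownian motions for a time $\nu_h-\nu_{h+1}$. Between two periods a
zero column is appended. Column $j$ receives noise of total variance $\nu_j$, so
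the final matrix has the law (\ref{meanmodel}). At the end of each period the
matrix almost surely has full rank and distinct singular values. Therefore
(\ref{simple}) holds at the start of the next period.

Let $w$ now denote the diagonal Brownian motions of all the periods together. Its
law does not depend on $\sigma$. Appending a zero column preserves the existing
gaps and at most creates a new gap equal to zero. So Lemma~\ref{lem:gap} applies
across all periods. In particular, two copies of the path $s$ that are
conditionally independent given $w$ must coincide. Thus $s$ is almost surely a
function of $w$. Evaluating the functions for $\sigma$ and $\tilde\sigma$ at the
same $w$, we get
\begin{equation}\label{ratecomp}
s(t)\preceq\tilde s(t),\qquad c_{ij}(\tilde s(t))\le c_{ij}(s(t))
\qquad\text{for all }t.
\end{equation}

Enlarge the filtration by including the whole of $w$ at time zero. The
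off-diagonal entries of $B$ remain Brownian motions, since their future increments
are independent of the past and of the future increments of $w$. The rates are now
known at time zero. By (\ref{flow}), on a period ending at time $T$ the process
$\Phi(T,t)\pi(t)$ is a local martingale. It is bounded, hence a martingale.

Let $\Phi_h$ be the matrix $\Phi$ for the whole of period $h$. Let $A_h$ be the
average over the permutations of $n+1,\dots,h$, which is the identity if
$h\le n+1$. Appending column $h$ changes $\pi$ to $A_h\pi$. The initial value of
$\pi$ is $A_kv_0$, where $v_0$ is the unit mass at $[m]$. Consequently
\begin{equation}\label{product}
E[\pi_m\mid w]=\Phi_pA_p\cdots\Phi_kA_kv_0 .
\end{equation}

The function $v_0$ is monotone. The symmetric matrix $A_h$ is the limit of
$e^{tC}$ as $t\to\infty$ for the graded rates $1_{\{n<i<j\le h\}}$. By
Lemma~\ref{lem:excl}, every factor in (\ref{product}) preserves monotonicity, and
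so does its transpose. As $l$ is a function of $w$, assertion 1 follows. For
assertion 2, pair (\ref{product}) with $u$ and replace the $\Phi_h$ by the
$\tilde\Phi_h$ one at a time. By (\ref{ratecomp}) and Lemma~\ref{lem:excl}, no
replacement decreases the value.
\end{proof}

\subsection{Main Results}\label{sub:main}

We return to the covariance model and take $\Gamma=I_p$ without loss of
generality. For $k<p$ put
\[
\mu_i=\lambda_i-\lambda_{k+1}\quad(i\le k),\qquad
\nu_i=\min(\lambda_i,\lambda_{k+1})\quad(i\le p).
\]
Then $X$ has the same law as
\begin{equation}\label{split}
(Y,\,0)+Z\diag(\nu_1,\dots,\nu_p)^{1/2},
\end{equation}
where $Y$ is independent of $Z$ and has $n$ independent rows with law
$N_k(0,\diag(\mu_1,\dots,\mu_k))$. Orthogonal transformations of the rows, and of
the first $k$ columns, change neither $(\pi_k,l)$ nor the law of the second term.
So, given $Y$, the pair $(\pi_k,l)$ is distributed as in Theorem~\ref{thm:mean}
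with $m=k$ and with $\sigma$ the singular values of $Y$. Averaging over $Y$ and
using (\ref{marg}), we obtain an auxiliary fact, which is trivial for $k=p$.

\begin{cor}\label{cor:order}
For every $k\le p$, $E_\lambda[\pi_k\mid l]$ is monotone. In particular,
$E_\lambda[g_i'P_kg_i\mid l]$ is nonincreasing in $i\le\min(n,p)$.
\end{cor}

The next theorem deals with the first block of eigenvalues.

\begin{theorem}\label{thm:first}
Let $h\le k<p$, and let $u$ be a monotone function on $k$-element sets. Keep
$\lambda_{h+1},\dots,\lambda_p$ fixed and multiply the differences
$\mu_i=\lambda_i-\lambda_{k+1}$, $i\le h$, by a common factor greater than one.
Then $E_\lambda\ip u{\pi_k}$ does not decrease. Consequently
\begin{equation}\label{flatten}
E_\lambda\ip u{\pi_k}\ge E_{\bar\lambda}\ip u{\pi_k},\qquad
\bar\lambda=(\lambda_k,\dots,\lambda_k,\lambda_{k+1},\dots,\lambda_p).
\end{equation}
\end{theorem}

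\begin{proof}
By continuity we may assume $\mu_k>0$. Let $H(\sigma)=E_\sigma\ip u{\pi_k}$ in the
model (\ref{meanmodel}). As a Gaussian convolution of a bounded function, $H$ is
smooth with bounded derivatives. By Theorem~\ref{thm:mean},
\begin{equation}\label{cone}
\sum_{i=1}^r v_i\,\partial_iH(\sigma)\ge0\qquad
\text{if }\sigma_1\ge\dots\ge\sigma_r\ge0\text{ and }v_1\ge\dots\ge v_r\ge0 .
\end{equation}

In (\ref{split}), multiply the first $h$ columns of $Y$ by $e^{t/2}$, $t\ge0$.
Call the result $Y_t$ and its singular values $\sigma(t)$. We must show that
$EH(\sigma(t))$ is nondecreasing. Regarding $P_h$ as a $k\times k$ matrix, we have
$\frac d{dt}Y_t'Y_t=\frac12(P_hY_t'Y_t+Y_t'Y_tP_h)$. Hence for each $t$, almost
surely,
\[
\frac{d\sigma_i}{dt}=\frac12\,\sigma_i\,y_i'P_hy_i ,
\]
where $y_i$ is the $i$th unit eigenvector of $Y_t'Y_t$. On bounded intervals the
Lipschitz constant of $\sigma(t)$ is at most a constant times $\|Y\|$. We may
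therefore differentiate under the expectation and then condition on $\sigma(t)$:
\[
\frac d{dt}EH(\sigma(t))=\frac12E\sum_{i=1}^r\sigma_if_i\,\partial_iH(\sigma),
\qquad f_i=E[y_i'P_hy_i\mid\sigma(t)].
\]
Corollary~\ref{cor:order}, applied to $Y_t$, gives $f_1\ge\dots\ge f_r\ge0$. So
(\ref{cone}) applies with $v_i=\sigma_if_i$, and the derivative is nonnegative.

Finally, $\lambda$ is obtained from $\bar\lambda$ by applying this operation with
the factors $\mu_h/\mu_{h+1}$, $h=1,\dots,k-1$. This proves (\ref{flatten}).
\end{proof}

The second block cannot be treated in the same way, since its eigenvalues
determine the lengths of the periods and not the initial condition. Instead we
use a reciprocity. The effect of the $k$th eigenvalue ratio on the $m$-dimensional
subspace equals the effect of the $m$th ratio on the $k$-dimensional subspace.
Once the first block is scalar, the latter effect is covered by
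Theorem~\ref{thm:first}.

\begin{theorem}\label{thm:main}
Let $m<p$ and
$\lambda_1^*=\dots=\lambda_m^*>\lambda_{m+1}^*\ge\dots\ge\lambda_p^*>0$. Suppose
that
\begin{equation}\label{class}
\lambda_k/\lambda_{k+1}\ge\lambda_k^*/\lambda_{k+1}^*,\qquad k=m,\dots,p-1.
\end{equation}
Then for every $q\le\min(n,p)$,
\[
E_\lambda\tr P_m\widehat P_q\ \ge\ E_{\lambda^*}\tr P_m\widehat P_q .
\]
In particular, if $m\le n$ and $\rho>1$, the maximum of $E\|\gt_{21}\|^2$ subject
to $\lambda_m\ge\rho\lambda_{m+1}$ is attained at
$\Lambda=\diag(\rho I_m,I_{p-m})$.
\end{theorem}

\begin{proof}
By scale invariance take $\lambda_p=1$, and use the coordinates
$x_k=\log(\lambda_k/\lambda_{k+1})$, $k<p$. For fixed $q$ and
$x\in\mathbb R^{p-1}$ put
\[
O_k(x)=E_\lambda\tr P_k\widehat P_q,\qquad
F(x)=E_\lambda\sum_{i=1}^q\log l_i .
\]
The statistic defining $F$ is integrable for every $\lambda$, and the laws of $X$
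form an exponential family. So $F$ is smooth. If $X=Z\Lambda^{1/2}$ with $Z$ fixed,
then $\partial S/\partial x_k=\frac12(P_kS+SP_k)$. Hence $\log l_i$ is Lipschitz in
$x_k$ with constant one, and $\partial\log l_i/\partial x_k=g_i'P_kg_i$ almost
surely. It follows that $\partial F/\partial x_k=O_k$, and therefore
\begin{equation}\label{recip}
\frac{\partial O_m}{\partial x_k}=\frac{\partial O_k}{\partial x_m}.
\end{equation}

By (\ref{overlap}) and (\ref{flatten}) with $k=m$, replacing $x_1,\dots,x_{m-1}$ by
zero does not increase $O_m$. We may thus work on the set
\[
x_1=\dots=x_{m-1}=0,\qquad x_m>0,\qquad x_{m+1},\dots,x_{p-1}\ge0 .
\]
Let $m\le k<p$. On this set the differences $\lambda_i-\lambda_{k+1}$, $i\le m$,
are equal and positive. An increase of $x_m$ therefore multiplies them by a common
factor, and it leaves $\lambda_{m+1},\dots,\lambda_p$ unchanged.
Theorem~\ref{thm:first} with $h=m$ gives $\partial O_k/\partial x_m\ge0$. By
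(\ref{recip}), $\partial O_m/\partial x_k\ge0$ on the same set. So lowering
$x_m,\dots,x_{p-1}$ to their values at $\lambda^*$ does not increase $O_m$.

The last assertion follows from $\|\gt_{21}\|^2=m-\tr P_m\widehat P_m$.
\end{proof}

\section{Application to Estimation of the Principal Subspace}\label{sec:est}

In this section $m\le n$ and $m<p$. We consider two models. In the
\emph{covariance model}, $\Gamma$ is again unknown and $V$ is the span of its first
$m$ columns. In the \emph{mean model}, $X=M+Z$ with $M$ unknown, and $V$ is the span
of the first $m$ right singular vectors of $M$. An estimator of $V$ is a measurable
function of $X$ whose values are $m$-dimensional subspaces. In both models
$\widehat V^{PC}$ denotes the span of $g_1,\dots,g_m$.

\subsection{Loss Functions and Invariant Priors}

Let $\theta_1,\dots,\theta_m$ be the principal angles between $\widehat V$ and $V$.
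For a nondecreasing function $\psi$ on $\{0,\dots,m\}$ define
\[
\ell_\psi(\widehat V,V)=\sum_{A\subset[m]}\psi(|A|)
\prod_{i\in A}\sin^2\theta_i\prod_{i\in[m]\setminus A}\cos^2\theta_i .
\]
These are exactly the symmetric functions that are affine and nondecreasing in
each $\sin^2\theta_i$. The choice $\psi(x)=x$ gives the loss (\ref{frob}), which we
denote by $\ell_F$. The choice $\psi(x)=1_{\{x\ge1\}}$ gives
$1-\prod_i\cos^2\theta_i$, and $\psi(x)=\binom xj$ gives the $j$th elementary
symmetric function of the squared sines.

Let $\omega_V$ be the exterior product of an orthonormal basis of $V$. Let $\Psi_V$
be the operator on $\bigwedge^m\mathbb R^p$ that multiplies the summand
$\bigwedge^{m-x}V\otimes\bigwedge^xV^\perp$ by $\psi(x)$. Split each principal vector
of one subspace into its components along and orthogonal to the other subspace, and
expand their exterior product. This gives
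\begin{equation}\label{quad}
\ell_\psi(\widehat V,V)=\ip{\omega_{\widehat V}}{\Psi_V\,\omega_{\widehat V}}
=\ip{\omega_V}{\Psi_{\widehat V}\,\omega_V}.
\end{equation}
In particular, if $\widehat V$ is spanned by the $g_i$, $i\in I$, then
\begin{equation}\label{coord}
\ell_\psi(\widehat V,V)=\sum_J\psi(|J\setminus I|)\ip{g_J}{\omega_V}^2 .
\end{equation}
When $V$ is spanned by $e_1,\dots,e_m$, we therefore have
\begin{equation}\label{lossu}
\ell_\psi(\widehat V^{PC},V)=-\ip u{\pi_m},\qquad u(J)=-\psi(|J\setminus[m]|),
\end{equation}
and this $u$ is monotone.

By an \emph{invariant prior} we mean the law of $\Sigma=\Gamma\Lambda\Gamma'$ or of
$M=UM(\sigma)\Gamma'$. Here $\Lambda$ or $\sigma$ is fixed, with its $m$th and
$(m+1)$th values distinct, and $U,\Gamma$ are independent Haar orthogonal matrices.

\begin{lem}\label{lem:bayes}
In either model, $\widehat V^{PC}$ is a Bayes estimator for every invariant prior
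and every loss $\ell_\psi$.
\end{lem}

\begin{proof}
Given $(S,V)$, the matrix $X$ is uniformly distributed on $\{X:X'X=S\}$. So the
posterior law of $V$ depends only on $S$. By (\ref{quad}), we have to minimize the
quadratic form of $E[\Psi_V\mid S]$ at $\omega_{\widehat V}$.

The law of $(S,V)$ is orthogonally invariant. Hence the posterior is invariant
under the orthogonal matrices commuting with $S$. These include all sign changes of
the $g_i$, which act on different $g_I$ by different characters. Thus
$E[\Psi_V\mid S]$ is diagonal in the basis $\{g_I\}$. The same invariance shows that
$E[\ip{g_J}{\omega_V}^2\mid S]$ depends only on $l$ and is symmetric in the indices
larger than $n$. It therefore equals $\bar\pi(J)=E[\pi_m(J)\mid l]$, computed at
$\Gamma=I_p$. By Theorem~\ref{thm:mean} with $k=p$, or by
Corollary~\ref{cor:order}, $\bar\pi$ is monotone.

By (\ref{coord}) the diagonal entries are
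$a(I)=\sum_J\psi(|J\setminus I|)\bar\pi(J)$. If $i<j$, $i\in I$ and $j\notin I$, then
\[
a(\tau_{ij}I)-a(I)=\sum_{J\ni i,\ J\not\ni j}
\{\psi(|J\setminus I|+1)-\psi(|J\setminus I|)\}
\{\bar\pi(J)-\bar\pi(\tau_{ij}J)\}\ge0 .
\]
So $a([m])$ is the smallest entry, and $g_{[m]}$ minimizes the form among all unit
vectors.
\end{proof}

\subsection{Minimax Estimator}

\begin{theorem}\label{thm:minimax}
In the covariance model, let $\lambda^*$ be as in Theorem~\ref{thm:main}, and let
$\mathcal P$ be the set of all $\Sigma$ satisfying (\ref{class}). Then
\[
\inf_{\widehat V}\sup_{\Sigma\in\mathcal P}E\,\ell_F(\widehat V,V)
=\sup_{\Sigma\in\mathcal P}E\,\ell_F(\widehat V^{PC},V)
=E_{\lambda^*}\|\gt_{21}\|^2 .
\]
For $\mathcal P=\{\Sigma:\lambda_m\ge\rho\lambda_{m+1}\}$, $\rho>1$, every minimax
estimator equals $\widehat V^{PC}$ almost everywhere.
\end{theorem}

\begin{proof}
The risk of $\widehat V^{PC}$ depends only on $\lambda$, so the second equality is
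Theorem~\ref{thm:main}. By Lemma~\ref{lem:bayes}, the right-hand side is also the
Bayes risk of the invariant prior with eigenvalues $\lambda^*$. This prior is
supported in $\mathcal P$, so its Bayes risk is a lower bound for the minimax risk.

Now let $\lambda^*=(\rho,\dots,\rho,1,\dots,1)$. Any minimax estimator must be Bayes
for the same prior, and we show that the Bayes estimator is unique. Let $P$ be the
projection on $V$ and $Q=G'PG$. With respect to the uniform distribution on
projections of rank $m$, the posterior density of $Q$ is proportional to
$\exp(\kappa\tr LQ)$, where $\kappa=(1-\rho^{-1})/2$. Its mean is diagonal.
Exchanging the coordinates $i$ and $j$, we see that $E[Q_{ii}-Q_{jj}\mid S]$ is a
positive multiple of
\[
\int(Q_{ii}-Q_{jj})\bigl(1-e^{-\kappa(l_i-l_j)(Q_{ii}-Q_{jj})}\bigr)
e^{\kappa\tr LQ}\,dQ .
\]
This is positive if $l_i>l_j$, which holds almost surely for $i\le m<j$. Hence
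$\widehat P_m$ is the only projection $\widehat P$ of rank $m$ that minimizes the
posterior loss $m-\tr(\widehat P\,E[P\mid S])$. The marginal law of $X$ is equivalent
to Lebesgue measure, and the assertion follows.
\end{proof}

The conclusions persist on any subclass of $\mathcal P$ that contains all matrices
with eigenvalues $\lambda^*$. One example is the class
$\lambda_1\lambda_{m+1}/(\lambda_m-\lambda_{m+1})^2\le\rho/(\rho-1)^2$, which is that
of Vu and Lei (2013) without the sparsity constraint. The general form of
(\ref{class}) also allows us to prescribe polynomial or geometric decay in the
second block.

When the noise is spherical, the reciprocity (\ref{recip}) is not needed and all
the losses $\ell_\psi$ can be treated.

\begin{theorem}\label{thm:general}
For every loss $\ell_\psi$, $\widehat V^{PC}$ is minimax in each of the following
problems.
\begin{enumerate}
\item The covariance model with $\lambda_{m+1}=\dots=\lambda_p$ and
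$\lambda_m\ge\rho\lambda_{m+1}$, where $\rho>1$. The maximum risk is attained at
$\Sigma=\diag(\rho I_m,I_{p-m})$.
\item The mean model over all $M$, of any rank, whose singular values satisfy
$\sigma_m-\sigma_{m+1}\ge\delta$, where $\delta>0$ and $\sigma_{n+1}=0$. The maximum
risk is attained when $\sigma_1=\dots=\sigma_m=\delta$ and the other singular values
vanish.
\end{enumerate}
\end{theorem}

\begin{proof}
Use (\ref{lossu}). The statement on the maximum risk follows in case 1 from
(\ref{flatten}) and Theorem~\ref{thm:first} with $h=k=m$. In case 2 it follows from
Theorem~\ref{thm:mean} with $k=p$. In both cases Lemma~\ref{lem:bayes} shows that the
maximum is the Bayes risk of a prior on the parameter set.
\end{proof}

We do not know whether Theorem~\ref{thm:minimax} holds for all $\ell_\psi$. For
$m\ge2$ our results do not cover the loss $\max_i\sin^2\theta_i$ in general.

\subsection{Asymptotic Minimax Risk}

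Let $R^*$ be the minimax risk under $\ell_F$ over
$\{\Sigma:\lambda_m\ge\rho\lambda_{m+1}\}$. By Theorem~\ref{thm:minimax} it is an
expectation under the single covariance matrix $\diag(\rho I_m,I_{p-m})$. Limit
theorems for this matrix therefore give sharp minimax constants.

\begin{cor}\label{cor:const}
In each of the following limits the remaining parameters are fixed.
\begin{enumerate}
\item If $n\ge\max(p,m+2)$ and $\rho\to\infty$, then
$\rho R^*\to m(p-m)/(n-m-1)$.
\item If $n\to\infty$, then $nR^*\to m(p-m)\rho/(\rho-1)^2$.
\item If $n,p\to\infty$ and $p/n\to\gamma\in(0,\infty)$, then
\[
R^*\to m\min\Bigl\{1,\ \frac{\gamma\rho}{(\rho-1)(\rho-1+\gamma)}\Bigr\}.
\]
\end{enumerate}
\end{cor}

\begin{proof}
Take $\Sigma=\diag(\rho I_m,I_{p-m})$ and partition $S$ accordingly.

1. Let $D=\rho^{-1}\diag(l_1,\dots,l_m)$. By Theorems 1 and 2 of Sheena and Takemura
(2006), $D$ and $\rho^{1/2}\gt_{21}D^{1/2}$ converge jointly in law to the eigenvalue
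matrix of $W\sim W_m(n,I_m)$ and an independent standard normal matrix. So the
limiting law of $\rho\|\gt_{21}\|^2$ has mean
$(p-m)E\tr W^{-1}=m(p-m)/(n-m-1)$. We have $l_m\|\gt_{21}\|^2\le\tr S_{22}$, and by
interlacing $l_m$ is at least the smallest eigenvalue of $S_{11}$. Hence
\[
\rho\|\gt_{21}\|^2\le\tr S_{22}\cdot\tr\{(S_{11}/\rho)^{-1}\}.
\]
The two factors are independent and integrable, and their laws do not depend on
$\rho$. Thus the means converge.

2. By first order perturbation, as in Anderson (1963), the lower left block of
$\widehat P_m$ is $S_{21}/\{n(\rho-1)\}+O_p(n^{-1})$. Its squared norm is
$\sum_i\sin^2\theta_i\cos^2\theta_i$, and the entries of $n^{-1/2}S_{21}$ are
asymptotically independent $N(0,\rho)$. Uniform integrability follows from the bound
$\|\gt_{21}\|\le2\|S/n-\Sigma\|/(\rho-1)$ of Yu, Wang and Samworth (2015).

3. If $\rho>1+\sqrt\gamma$, then for each $i\le m$,
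\[
e_i'\widehat P_me_i\to\frac{1-\gamma/(\rho-1)^2}{1+\gamma/(\rho-1)}
\quad\text{in probability};
\]
see Paul (2007) and, for repeated eigenvalues, Bloemendal, Knowles, Yau and Yin
(2016). Bounded convergence gives the formula in this range. Its value tends to $m$
as $\rho\downarrow1+\sqrt\gamma$. Since $R^*\le m$ and $R^*$ is nonincreasing in
$\rho$, the limit is $m$ for $\rho\le1+\sqrt\gamma$.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lem:ito}}

The $n\times h$ matrices for which two of $s_1,\dots,s_r$ coincide form a finite
union of submanifolds of codimension at least two. If $d\ge1$, the same is true of
the matrices with $s_r=0$. Brownian motion does not hit such sets at positive times.
This proves the assertions on the strict inequalities.

On the open set (\ref{simple}), $\pi$ is a smooth function of $Y$, and so is each
positive $s_i$. Choose measurably a singular value decomposition $Y=UDG'$, with $U$
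and $G$ square, and put $dB=U'(dY)G$. By L\'evy's theorem $B$ is a matrix Brownian
motion. The Laplacian is invariant under $Y\mapsto U'YG$. So the drift in It\^o's
formula is obtained by adding $\epsilon$ to one entry of $D$, taking the coefficient
of $\epsilon^2$, and summing over the entries. There are three kinds of entries.

\smallskip
(a) The entry $(i,i)$ adds $\epsilon$ to $s_i>0$ and does not move the eigenvectors.

(b) An entry $(i,j)$ with $i>r$ exists only if $n>h$. It adds $\epsilon^2$ to $s_j^2$
and does not move the eigenvectors.

(c) An entry $(i,j)$ with $i\le r$ and $j\ne i$ changes $D'D$ only in the block with
indices $i,j$, which becomes
\[
\begin{pmatrix}s_i^2&\epsilon s_i\\ \epsilon s_i&s_j^2+\epsilon^2\end{pmatrix}.
\]
Up to $O(\epsilon^4)$, its eigenvalues are $s_i^2+\epsilon^2s_i^2/(s_i^2-s_j^2)$ and
$s_j^2+\epsilon^2s_j^2/(s_j^2-s_i^2)$. The vectors $g_i,g_j$ rotate in their plane
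through the angle $\phi=\epsilon s_i/(s_i^2-s_j^2)+O(\epsilon^3)$.

\smallskip
For $j\le r$, $j\ne i$, each of the entries $(i,j)$ and $(j,i)$ thus contributes
$s_i/\{2(s_i^2-s_j^2)\}$ to the drift of $s_i$. Each of the $d$ remaining
off-diagonal entries in row or column $i$ contributes $1/(2s_i)$. The sum is
(\ref{drift}), and (\ref{sde}) follows as long as $s_r>0$. If $d\ge1$ and $s_r(0)=0$,
we integrate from a positive time and let that time decrease to zero, using
monotone convergence for the term $d/(2s_r)$. If $d=0$, then $s_r$ is the absolute
value of the smooth function $\det Y/(s_1\cdots s_{r-1})$, and Tanaka's formula gives
(\ref{sde}) with $K$ a local time.

The rotation in (c) fixes $g_I$ if $I$ contains both or neither of $i,j$. Otherwise
it maps $g_I$ to $g_I\cos\phi\pm g_{\tau_{ij}I}\sin\phi$. So, before the averaging
over null indices, the coefficient of $\epsilon^2$ in $\pi$ is
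\[
\frac{s_i^2}{(s_i^2-s_j^2)^2}\,(\tau_{ij}-1)\pi .
\]
Summing over the entries gives the terms of $C(s)\pi$ in the first line of
(\ref{rates}). Their sum commutes with the permutations of $r+1,\dots,h$, so the
formula holds for the averaged $\pi$ as well. The terms in the second line of
(\ref{rates}) vanish on the averaged $\pi$. By (a), the diagonal entries of $B$ do
not occur in the martingale part. This proves (\ref{flow}). \qed

\subsection{Proof of Lemma \ref{lem:gap}}

Let $z_i=s_i-s_{i+1}$ be the gaps, and regard their drifts as functions $a_i(z)$.
From (\ref{drift}), for $i<r$,
\[
a_i=b_i-b_{i+1}=\frac1{z_i}-\frac{z_i}2\Bigl\{\frac d{s_is_{i+1}}
+\sum_{j\le r,\ j\ne i,i+1}\ \sum_{\pm}\frac1{(s_i\pm s_j)(s_{i+1}\pm s_j)}\Bigr\},
\]
and
\[
a_r=b_r=\frac d{2z_r}-\sum_{j<r}\frac{z_r}{(s_j-s_r)(s_j+s_r)} .
\]
Each denominator in the braces and in the last sum is a product of two nonnegative
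combinations of gaps. Hence $a_i$ is nondecreasing in $z_j$ for $j\ne i$. Moreover
$\sum_ia_i=b_1$ is nonincreasing in every gap.

Put $\eta=z-\tilde z$. The driving path cancels, so $\eta$ is continuous and of
bounded variation, and
\[
d\sum_i\eta_i^+=\sum_i1_{\{\eta_i>0\}}\,d\eta_i .
\]
We show that this measure is nonpositive. Let $z^*$ be the coordinate-wise maximum
of $z$ and $\tilde z$. If $\eta_i>0$, then $a_i(z)\le a_i(z^*)$. If $\eta_i\le0$, then
$a_i(\tilde z)\le a_i(z^*)$. The drift terms therefore contribute
\[
\sum_{i:\,\eta_i>0}\{a_i(z)-a_i(\tilde z)\}
\le\sum_{i=1}^r\{a_i(z^*)-a_i(\tilde z)\}\le0 .
\]

If $d=0$ there is the further contribution
\[
\bigl(1_{\{\eta_r>0\}}-1_{\{\eta_{r-1}>0\}}\bigr)\,d(K-\tilde K),
\]
where the second indicator is omitted if $r=1$. On $\{\eta_r>0\}$ we have $s_r>0$, so
$dK=0$, and the factor in parentheses is nonnegative. On $\{\eta_r<0\}$ we have
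$d\tilde K=0$, and the factor is nonpositive. On $\{\eta_r=0\}$ only the times with
$s_r=\tilde s_r=0$ matter. At those times both drifts $a_r$ vanish, so
$d(K-\tilde K)=d\eta_r$. The differential of a continuous function of bounded
variation vanishes on each level set of the function. The contribution is thus
nonpositive in every case.

Since $\sum_i\eta_i^+$ vanishes at $t=0$, it vanishes for all $t$. \qed

\subsection{Proof of Lemma \ref{lem:excl}}

Write $c_{ji}=c_{ij}$. Let $u$ be monotone, let $i\in I$ and $i+1\notin I$, and put
$J=\tau_{i,i+1}I$ and $\Delta=u(I)-u(J)\ge0$. We divide the terms of
$(Cu)(I)-(Cu)(J)$ into groups.

The pair $\{i,i+1\}$ contributes $-2c_{i,i+1}\Delta$. A pair $\{j,k\}$ disjoint from
it contributes
\[
c_{jk}\{u(\tau_{jk}I)-u(\tau_{jk}J)-\Delta\}\ge-c_{jk}\Delta .
\]
For $j\ne i,i+1$ we take the pairs $\{j,i\}$ and $\{j,i+1\}$ together. If
$j\notin I$, then $\tau_{ji}I=\tau_{j,i+1}J$, and their contribution is
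\[
(c_{ji}-c_{j,i+1})\{u(\tau_{ji}I)-u(I)\}-c_{j,i+1}\Delta .
\]
Both factors of the first product are nonnegative for $j<i$ and nonpositive for
$j>i+1$. If $j\in I$, then $\tau_{j,i+1}I=\tau_{ji}J$, and the contribution is
\[
(c_{j,i+1}-c_{ji})\{u(\tau_{j,i+1}I)-u(I)\}-c_{ji}\Delta .
\]
Now both factors are nonpositive for $j<i$ and nonnegative for $j>i+1$. Altogether,
\[
(Cu)(I)-(Cu)(J)\ge-2\Delta\sum_{j<k}c_{jk}.
\]
Hence $1+\epsilon C$ preserves monotonicity whenever
$0\le2\epsilon\sum_{j<k}c_{jk}\le1$. The matrix $\Phi(t,t_0)$ is a limit of products
of such symmetric matrices, and its transpose is the limit of the same products in
reverse order. This proves the first assertion.

For monotone $u,v$ and $i<j$ we have
\[
\ip u{(\tau_{ij}-1)v}=-\sum_{I\ni i,\ I\not\ni j}
\{u(I)-u(\tau_{ij}I)\}\{v(I)-v(\tau_{ij}I)\}\le0 .
\]
Differentiating $\tilde\Phi(T,t)\Phi(t,0)$ in $t$ and integrating gives
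\[
\ip u{\{\Phi(T,0)-\tilde\Phi(T,0)\}v}
=\int_0^T\sum_{i<j}(c_{ij}-\tilde c_{ij})
\ip{\tilde\Phi(T,t)'u}{(\tau_{ij}-1)\Phi(t,0)v}\,dt .
\]
By the first assertion, $\tilde\Phi(T,t)'u$ and $\Phi(t,0)v$ are monotone. So the
integrand is nonpositive. \qed

\begin{thebibliography}{99}
\bibitem{A63} Anderson, T. W. (1963). Asymptotic theory for principal component
analysis. \emph{Ann. Math. Statist.}, 34, 122--148.
\bibitem{AD64} Anderson, T. W. and Das Gupta, S. (1964). A monotonicity property of
the power functions of some tests of the equality of two covariance matrices.
\emph{Ann. Math. Statist.}, 35, 1059--1063.
\bibitem{Be21} Benigni, L. (2021). Fermionic eigenvector moment flow.
\emph{Probab. Theory Related Fields}, 179, 733--775.
\bibitem{BKYY} Bloemendal, A., Knowles, A., Yau, H.-T. and Yin, J. (2016). On the
principal components of sample covariance matrices. \emph{Probab. Theory Related
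Fields}, 164, 459--552.
\bibitem{BY17} Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and
local quantum unique ergodicity. \emph{Comm. Math. Phys.}, 350, 231--278.
\bibitem{Br89} Bru, M.-F. (1989). Diffusions of perturbed principal component
analysis. \emph{J. Multivariate Anal.}, 29, 127--136.
\bibitem{CMW} Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and
adaptive estimation. \emph{Ann. Statist.}, 41, 3074--3110.
\bibitem{CZ18} Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for
singular subspaces with applications to high-dimensional statistics.
\emph{Ann. Statist.}, 46, 60--89.
\bibitem{MV23} Mangoubi, O. and Vishnoi, N. K. (2023). Private covariance
approximation and eigenvalue-gap bounds for complex Gaussian perturbations.
arXiv:2306.16648.
\bibitem{P07} Paul, D. (2007). Asymptotics of sample eigenstructure for a large
dimensional spiked covariance model. \emph{Statist. Sinica}, 17, 1617--1642.
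\bibitem{PW13} Peres, Y. and Winkler, P. (2013). Can extra updates delay mixing?
\emph{Comm. Math. Phys.}, 323, 1007--1016.
\bibitem{ST06} Sheena, Y. and Takemura, A. (2006). Asymptotic distribution of Wishart
matrix for block-wise dispersion of population eigenvalues. arXiv:math/0609275.
\bibitem{ST07} Sheena, Y. and Takemura, A. (2007). Inference on eigenvalues of
Wishart distribution using asymptotics with respect to the dispersion of population
eigenvalues. arXiv:0704.2278.
\bibitem{SW26} Shimizu, K. and Wang, H. (2026). The joint density of top $k$ sample
eigenvectors and principal subspace inference. arXiv:2609.07028.
\bibitem{NC} \emph{Stochastic monotonicity of noncentral Wishart eigenvalues}.
Preprint, arXiv:2612.44485.
\bibitem{VL13} Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace
estimation in high dimensions. \emph{Ann. Statist.}, 41, 2905--2947.
\bibitem{W20} Wahl, M. (2020). Lower bounds for invariant statistical models with
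applications to principal component analysis. arXiv:2005.06869.
\bibitem{YWS} Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the
Davis--Kahan theorem for statisticians. \emph{Biometrika}, 102, 315--323.
\end{thebibliography}

\end{document}
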